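\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\DeclareMathOperator{\tr}{tr}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathbf{X}_n}
\newcommand{\F}{\mathrm{F}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\Ev}{\mathcal{E}_n}
\newcommand{\eigmin}{\lambda_{\min}}

\title{A Short Proof of the Accuracy of Laplace Approximation for Covariance Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Gaussian covariance graph model with a spike and slab prior, the posterior probability of a graph is an intractable integral. Sung and Lee replace it by a Laplace approximation, and their main theorem states that the ratio of the exact to the approximate probability tends to one. Their proof passes through a posterior convergence rate and a convergence rate for the mode. We give a short proof that needs neither. The log posterior is affine in the sample covariance matrix, and a comparison of volumes shows that the noise in this matrix separates the mode from its competitors, whether or not the graph is correct. One Taylor expansion then finishes the proof. The original argument presupposes that the mode is interior and nondegenerate. We state these two conditions explicitly, verify them for all graphs containing the true one when the spectral bound in the prior is fixed, and show by an example that the theorem is false if they are omitted.
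\end{abstract}

\section{Introduction}\label{sec:intro}

A Gaussian covariance graph model describes the marginal independences among $p$ variables by zeros in their covariance matrix. A Bayesian analysis compares patterns of zeros, called covariance structures, through their posterior probabilities. Each probability is an integral over all covariance matrices with the given pattern, so its dimension grows with $p$.

Laplace approximation has been used for several integrals of this kind. \citet{BG} and \citet{LM} studied it for sparse precision matrices. \citet{SL} treated covariance matrices, using a point-mass version of the prior of \citet{Wang}. Their main result, Theorem 3.1, says that the relative error of the approximation vanishes. To prove it, they obtain a posterior convergence rate from entropy, sieve and prior mass estimates, in the manner of \citet{GGV}. They next obtain a rate for the mode by the method of \citet{RBLZ}. Finally, they bound the variation of the Hessian entry by entry and conclude as in \citet{BG}.

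There is also a general theory of Laplace approximation in growing dimension; see \citet{BDT}, \citet{TR}, \citet{Kat} and \citet{KK}. To apply it, one must control the integrand far from the mode. \citet{BDT} do so by concavity, and \citet{Kat} assumes a global growth condition. In a covariance graph model this step needs an argument, because the log likelihood is not concave and can have several local maxima \citep{DR,ZUR}.

In this paper, we prove the theorem of \citet{SL} from two elementary lemmas. The first gives global quadratic growth about the mode without locating the mode. The second is the usual local Taylor estimate. No posterior convergence rate, rate for the mode, or general theorem on Laplace approximation is used, and five side conditions of the original statement become unnecessary.

The statement needs one correction. \citet{SL} work with a mode that lies inside the support of the prior and has positive curvature, but they do not list these properties among the hypotheses. Without them the theorem is false, as we show. We therefore prove it for an arbitrary structure under the two properties that their proof uses. Separately, we verify both properties for structures that contain the true graph.

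The geometric idea in the first lemma is borrowed. It is the contact set argument behind the lemma of \citet{Jensen} on semiconvex functions; see \citet[Lemma A.3]{CIL} and \citet{HL}. We combine it with the observation of \citet{Minty} that the resolvent of a monotone map is nonexpansive. A qualitative relative in statistics is the result of \citet{Cox} on almost sure uniqueness of a nonconvex minimizer. What we add is a quantitative version for the Wishart distribution and its use in place of posterior convergence. The second lemma follows the standard splitting of a Laplace integral, as in \citet{BDT}. The second derivative formula in Section \ref{sec:laplace} and the likelihood comparison that opens Appendix \ref{app:B} are classical, and are used in a similar way by \citet{ZUR}.

Section \ref{sec:prior} fixes the notation and the prior. Section \ref{sec:post} defines the approximation and states the results, and Section \ref{sec:disc} discusses their scope. Appendix \ref{app:A} proves the main theorem. Appendices \ref{app:B} and \ref{app:C} prove the two complementary results, on which the main theorem does not depend.

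\section{Preliminaries and Prior}\label{sec:prior}

\subsection{Notations and Preliminaries}

Let $\M$ be the Euclidean space of symmetric $p\times p$ matrices, with inner product $\langle A,B\rangle=\tr(AB)$ and norm $\|\cdot\|_\F$. The spectral norm is $\|\cdot\|_2$, and $A\prec B$ means that $B-A$ is positive definite. For $\tau>1$, let $\U(\tau)$ consist of the matrices in $\M$ whose eigenvalues lie in $[1/\tau,\tau]$. We write $a_n\lesssim b_n$ for $a_n=O(b_n)$, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$.

A structure is a vector $\Z=(z_{ij})_{i<j}$ of zeros and ones, viewed as a graph with $\#\Z$ edges. Put $d=p+\#\Z$, so that $p\le d\le p^2$. A symmetric matrix $x$ with $x_{ij}=0$ whenever $z_{ij}=0$ is identified with the vector of its $d$ free entries. The Euclidean norm $|x|$ of this vector satisfies $|x|\le\|x\|_\F\le\sqrt2\,|x|$. The matrices of $\U(\tau)$ with this pattern form a compact convex set
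\[
\U_\Z(\tau)\subset[-\tau,\tau]^d .
\]
Integrals, gradients, Hessians and interior points on $\U_\Z(\tau)$ refer to these coordinates.

\subsection{Prior Setting}

The data $\X=(X_1,\dots,X_n)^t$ are modeled as independent draws from $\mathrm N_p(0,\Sigma)$, and $S=n^{-1}\sum_iX_iX_i^t$. The prior of \citet{SL} on $\Sigma=(\sigma_{ij})$ is
\begin{equation}\label{eq:prior}
\pi(\Sigma)\propto\prod_{i<j}\bigl\{(1-q)\delta_0+q\,\mathrm N(\sigma_{ij}\mid0,v^2)\bigr\}\prod_{i=1}^p\mathrm{Exp}(\sigma_{ii}\mid\lambda/2)\;\mathbf 1\{\Sigma\in\U(\tau)\},
\end{equation}
where $\delta_0$ is the point mass at zero and $\lambda/2$ is a rate. The indicator $z_{ij}$ equals one when $\sigma_{ij}$ comes from the normal component.

\section{Posterior Computation}\label{sec:post}

\subsection{Posterior}

Define
\begin{equation}\label{eq:r}
r(\Sigma)=\log\det\Sigma+\tr(S\Sigma^{-1})+\frac1{nv^2}\sum_{i<j}\sigma_{ij}^2+\frac\lambda n\tr\Sigma .
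\end{equation}
Bayes' rule gives $\pi(\Z\mid\X)=w_\Z I_\Z/N$, where
\[
w_\Z=\Bigl(\frac{q}{(1-q)\sqrt{2\pi}\,v}\Bigr)^{\#\Z},\qquad
I_\Z=\int_{\U_\Z(\tau)}e^{-nr(\Sigma)/2}\,\mathrm d\Sigma,\qquad
N=\sum_\Z w_\Z I_\Z .
\]

\subsection{Laplace Approximation}\label{sec:laplace}

The mode $\Sigma^*_\Z$ is a minimizer of $r$ on $\U_\Z(\tau)$, and $H_\Z$ is the $d\times d$ Hessian of $r$ at the mode. When $\det H_\Z>0$, replacing $I_\Z$ by its Laplace approximation gives
\begin{equation}\label{eq:laplace}
\pi^*(\Z\mid\X)=\frac{w_\Z L_\Z}{N},\qquad
L_\Z=e^{-nr(\Sigma^*_\Z)/2}\Bigl(\frac{4\pi}n\Bigr)^{d/2}(\det H_\Z)^{-1/2}.
\end{equation}
This is formula (21) of \citet{SL}. As in their proof, $\pi$ and $\pi^*$ carry the same constant of proportionality, so that their ratio is $I_\Z/L_\Z$. Renormalizing $\pi^*$ is treated in Theorem \ref{thm:true}.

When $H_\Z\succ0$, the approximation treats $\Sigma-\Sigma^*_\Z$ as a normal vector $\xi$. We denote the mass that it gives to the support of the prior by
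\begin{equation}\label{eq:gamma}
\gamma_\Z=\bbP_\xi\{\Sigma^*_\Z+\xi\in\U_\Z(\tau)\},\qquad \xi\sim\mathrm N_d(0,\,2H_\Z^{-1}/n).
\end{equation}
Here and below, $\bbP_\xi$ and $\bbE_\xi$ are taken with the data fixed.

We need two derivatives of $r$. With $\Omega=\Sigma^{-1}$, the second and third derivatives of $u\mapsto r(\Sigma+u\Delta)$ at zero are
\begin{equation}\label{eq:deriv}
\tr\{(2S-\Sigma)(\Omega\Delta)^2\Omega\}+\frac2{nv^2}\sum_{i<j}\Delta_{ij}^2
\qquad\text{and}\qquad
\tr\{(2\Sigma-6S)(\Omega\Delta)^3\Omega\}.
\end{equation}
For $\Sigma\in\U(\tau)$, the matrix $(\Omega\Delta)^2\Omega$ is positive semidefinite with trace $\|\Omega^{1/2}\Delta\Omega\|_\F^2\ge\tau^{-3}\|\Delta\|_\F^2$. Hence
\begin{equation}\label{eq:curv}
\eigmin(H_\Z)\ge\tau^{-3}\eigmin(2S-\Sigma^*_\Z)\qquad\text{whenever }\Sigma^*_\Z\prec2S .
\end{equation}

\subsection{Error by Laplace Approximation}\label{sec:error}

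Let $\Sigma_0$ be the true covariance matrix, $\Z_0$ its graph, and $\bbP_0$ the law of the data. The assumptions of \citet{SL} are as follows.
\begin{enumerate}
\item[\bf(A1)] $p\asymp n^\beta$, where $\beta\in(0,1/2)$ is fixed.
\item[\bf(A2)] $v>0$ is fixed, and $\tau>1$ and $\lambda>0$ are bounded.
\item[\bf(A3)] $\Sigma_0\in\U(\tau_0)$ and $\#\Z_0\le s_0$.
\item[\bf(A4)] $\tau_0>1$ is fixed, $\tau_0<\tau$, and $q\asymp p^{-2}\log p$.
\end{enumerate}
Put $\eta_n=\{p(p+s_0)\log p/n\}^{1/2}$. Their Theorem 3.1 asserts that
\begin{equation}\label{eq:goal}
\pi(\Z\mid\X)/\pi^*(\Z\mid\X)\to1\qquad\text{in $\bbP_0$-probability}
\end{equation}
under (A1)--(A4), the condition $(p+\#\Z)^2\eta_n=o(1)$, and the side conditions
\begin{equation}\label{eq:side}
\begin{gathered}
\tau^4\le p,\qquad \max\{1/\tau,1/p\}<\lambda<(\log p)/\tau_0,\qquad \tau>3,\\
\tau^2\tau_0^2\le s_0\log p,\qquad n\ge s_0\log p/\{(1-\tau_0/\tau)^2\tau^4\}.
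\end{gathered}
\end{equation}

In setting up the approximation, they take $\tau$ large enough for the constraint to be inactive at the mode, and they place the mode in the region $\Sigma\prec2S$. Their proof uses these two premises in the following form.
\begin{enumerate}
\item[\bf(M1)] For some fixed $\delta>0$, we have $\eigmin(H_\Z)\ge\delta$ with probability tending to one.
\item[\bf(M2)] The eigenvalues of $\Sigma^*_\Z$ lie in $[1/\tau+\eta_n,\,\tau-\eta_n]$ with probability tending to one.
\end{enumerate}
Indeed, their Lemma A.3 takes $\eigmin(2S-\Sigma^*_\Z)$ to be bounded away from zero, which implies (M1) by \eqref{eq:curv}. Their final step integrates over the whole ball of radius $\eta_n$ about the mode, and (M2) places this ball in the support. They argue for the location of the mode only when $\Z$ is the complete graph. That argument does not extend to every $\Z$, since $\Sigma^*_\Z$ cannot approach $\Sigma_0$ if $\Z$ omits an entry of fixed size.

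The main theorem gives \eqref{eq:goal} under these premises, without \eqref{eq:side}. It also identifies exactly how far inside the support the mode has to be.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4). Let $\Z$ be any nonrandom sequence of structures that satisfies $(p+\#\Z)^2\eta_n=o(1)$ and (M1). Then \eqref{eq:goal} holds if and only if $\gamma_\Z\to1$ in $\bbP_0$-probability. In particular, \eqref{eq:goal} holds under (M2).
\end{theorem}

For structures containing the true graph, nothing has to be assumed about the mode. In the next theorem, the condition $p^2\eta_n=o(1)$ follows from the growth condition of Theorem \ref{thm:main} for any one $\Z$. The condition $\eta_n=o(\tau-\tau_0)$ is automatic when $\tau$ is fixed.

\begin{theorem}\label{thm:true}
Assume (A1)--(A4), $p^2\eta_n=o(1)$ and $\eta_n=o(\tau-\tau_0)$.
\begin{enumerate}
\item[(i)] Conditions (M1) and (M2) hold simultaneously for all $\Z\supseteq\Z_0$, and
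\[
\max_{\Z\supseteq\Z_0}\Bigl|\frac{\pi(\Z\mid\X)}{\pi^*(\Z\mid\X)}-1\Bigr|\to0\qquad\text{in $\bbP_0$-probability.}
\]
\item[(ii)] Let $\mathcal R=\{\Z:\det H_\Z\ge n^{-p^2}\}$. Then $\sum_{\Z\in\mathcal R}\pi^*(\Z\mid\X)\to1$ in $\bbP_0$-probability.
\end{enumerate}
\end{theorem}

The set $\mathcal R$ excludes only the structures for which \eqref{eq:laplace} is undefined or nearly singular. For large $n$ it contains every structure with $\eigmin(H_\Z)\ge\delta$. By (ii), rescaling $\pi^*$ to a probability distribution on $\mathcal R$ has no effect on \eqref{eq:goal}.

Finally, some condition on the mode is unavoidable.

\begin{prop}\label{prop:example}
There is an example with fixed $\tau$ in which (A1)--(A4), \eqref{eq:side}, $(p+\#\Z)^2\eta_n=o(1)$ and (M1) all hold, but
\[
\pi(\Z\mid\X)/\pi^*(\Z\mid\X)\le1/2+o(1)
\]
with probability tending to one. This remains true if $\pi^*$ is rescaled to sum to one over all structures, or if the mode is sought only in the region $\Sigma\prec2S$.
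\end{prop}

\section{Discussion}\label{sec:disc}

Laplace approximation requires the posterior within a structure to concentrate at its mode, but it does not require the mode to be near $\Sigma_0$. Proving concentration directly removes the need for a posterior convergence rate, and it covers structures that omit true edges. The rate in Theorem 3.2 of \citet{SL} is a separate result, which we neither use nor reprove.

Under (M1), Theorem \ref{thm:main} gives a necessary and sufficient condition for \eqref{eq:goal}. We do not know whether (M1) can be dropped when $\Z$ omits true edges and (M2) holds. That case also lies outside the argument of \citet{SL}.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:main}}\label{app:A}

In all three appendices, (A1)--(A4) hold, $p^2\eta_n=o(1)$, and $n$ is large. Constants and the bounds implied by $O(\cdot)$ and $o(\cdot)$ are nonrandom. Since $\eta_n^2\ge p^2\log p/n$, every structure satisfies
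\begin{equation}\label{eq:dim}
d^3/n\le p^6/n\to0 .
\end{equation}
Each entry of $S-\Sigma_0$ has mean zero and variance at most $2\tau_0^2/n$. By Markov's inequality, the event
\[
\Ev=\{\|S-\Sigma_0\|_\F\le\eta_n\}
\]
has probability at least $1-2\tau_0^2/\log p$, which tends to one.

On $\Ev$ the norm $\|S\|_2$ is bounded. Apply $|\tr(A\Delta B\Delta)|\le\|A\|_2\|B\|_2\|\Delta\|_\F^2$ to \eqref{eq:deriv}, and use Taylor's theorem on the convex set $\U_\Z(\tau)$. This gives a constant $M$, the same for all $\Z$, such that $\|H_\Z\|_2\le M$ and
\begin{equation}\label{eq:taylor}
r(\Sigma^*_\Z+x)-r(\Sigma^*_\Z)=g^tx+\tfrac12x^tH_\Z x+R(x),\qquad|R(x)|\le M|x|^3,
\end{equation}
whenever $\Sigma^*_\Z+x\in\U_\Z(\tau)$. Here $g$ is the gradient of $r$ at the mode.

\begin{lemma}\label{lem:growth}
Let $\Z$ be nonrandom with $d^2\eta_n=o(1)$. With probability tending to one,
\begin{equation}\label{eq:growth}
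r(\Sigma)-r(\Sigma^*_\Z)\ge\frac{d\sqrt p}{2\tau^4n}\,\|\Sigma-\Sigma^*_\Z\|_\F^2\qquad\text{for all }\Sigma\in\U_\Z(\tau).
\end{equation}
\end{lemma}

\begin{proof}
We construct a set $G$ of values of $S$ for which \eqref{eq:growth} holds, and compare it with the ball $B=\{A\in\M:\|A-\Sigma_0\|_\F\le\eta_n\}$.

Put $t=d\sqrt p/n$ and $K=\{\Sigma^{-1}:\Sigma\in\U_\Z(\tau)\}$. By \eqref{eq:r}, there is a nonrandom continuous function $h$ on the compact set $K$ such that
\[
r(\Omega^{-1})=h(\Omega)+\langle S,\Omega\rangle+\tfrac t2\|\Omega\|_\F^2 .
\]
Let $\Gamma$ be the compact set of pairs $(A,W)\in B\times K$ for which $W$ minimizes $h+\langle A,\cdot\rangle$ on $K$, and let $G=\{A-tW:(A,W)\in\Gamma\}$. If $S=A-tW$ with $(A,W)\in\Gamma$, then for all $\Omega\in K$,
\[
r(\Omega^{-1})-r(W^{-1})=h(\Omega)-h(W)+\langle A,\Omega-W\rangle+\tfrac t2\|\Omega-W\|_\F^2\ge\tfrac t2\|\Omega-W\|_\F^2 .
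\]
Thus $\Sigma^*_\Z=W^{-1}$, and \eqref{eq:growth} follows from $\|\Omega^{-1}-W^{-1}\|_\F\le\tau^2\|\Omega-W\|_\F$. It remains to show that $\bbP_0(S\in G)\to1$.

For $(A,W),(A',W')\in\Gamma$, adding the two minimality inequalities gives $\langle A-A',W-W'\rangle\le0$. Hence
\[
\|(A-tW)-(A'-tW')\|_\F\ge\|A-A'\|_\F .
\]
So $\phi(A-tW)=A$ defines a $1$-Lipschitz map of $G$ onto $B$, and such a map does not increase Lebesgue measure. Let $f$ be the density of $S$. For each $u>0$, the map $\phi$ sends $G\cap\{f\circ\phi\ge u\}$ onto $B\cap\{f\ge u\}$. Comparing their volumes and integrating over $u$ yields
\begin{equation}\label{eq:volume}
\int_Bf\le\int_Gf\circ\phi .
\end{equation}

The map $\phi$ moves each point by at most $t\tau\sqrt p=\tau dp/n$, which is less than $\eta_n$ by \eqref{eq:dim}. The Wishart density is $f(A)\propto(\det A)^{(n-p-1)/2}\exp\{-n\tr(\Sigma_0^{-1}A)/2\}$. On the ball of radius $2\eta_n$ about $\Sigma_0$, we have $\eigmin(A)\ge1/(2\tau_0)$ and therefore
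\[
\|\nabla\log f(A)\|_\F=\Bigl\|\frac n2(A^{-1}-\Sigma_0^{-1})-\frac{p+1}2A^{-1}\Bigr\|_\F\lesssim n\eta_n+p^{3/2}\lesssim n\eta_n .
\]
It follows that $|\log(f\circ\phi)-\log f|\lesssim dp\,\eta_n\le d^2\eta_n=o(1)$ on $G$. Now \eqref{eq:volume} gives $\bbP_0(\Ev)\le e^{o(1)}\,\bbP_0(S\in G)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:local}
Fix $\delta>0$ and put $\rho=\delta/(4M)$. Suppose that $\Ev$ occurs, that $\eigmin(H_\Z)\ge\delta$, and that
\begin{equation}\label{eq:sep}
r(\Sigma)-r(\Sigma^*_\Z)\ge\frac{2d\log n}n\qquad\text{for all }\Sigma\in\U_\Z(\tau)\text{ with }|\Sigma-\Sigma^*_\Z|>\rho .
\end{equation}
Then $I_\Z/L_\Z\le\gamma_\Z+o(1)$. If $\gamma_\Z>1/2$, then $I_\Z/L_\Z=\gamma_\Z+o(1)$. Both error terms are uniform in $\Z$.
\end{lemma}

\begin{proof}
Let $D=\U_\Z(\tau)-\Sigma^*_\Z$ and $D_\rho=\{x\in D:|x|\le\rho\}$. Since $D$ is convex and $\Sigma^*_\Z$ is a minimizer, $g^tx\ge0$ on $D$. If $0$ is a boundary point of $D$, then $D$ lies on one side of a hyperplane through $0$, and $\gamma_\Z\le1/2$. Hence $g=0$ when $\gamma_\Z>1/2$.

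By \eqref{eq:sep}, the set $D\setminus D_\rho$ contributes at most $(2\tau)^dn^{-d}\{Mn/(4\pi)\}^{d/2}=o(1)$ to $I_\Z/L_\Z$. With $\xi$ as in \eqref{eq:gamma}, the expansion \eqref{eq:taylor} therefore gives
\begin{equation}\label{eq:ratio}
I_\Z/L_\Z=\bbE_\xi\bigl[e^{-ng^t\xi/2}\,e^{-nR(\xi)/2};\ \xi\in D_\rho\bigr]+o(1).
\end{equation}
The variable $Y=n\xi^tH_\Z\xi/2$ has the $\chi^2_d$ distribution, and $Y\ge n\delta|\xi|^2/2$. For $\xi\in D_\rho$ and a constant $C$, it follows that
\[
n|R(\xi)|/2\le\min\{Y/4,\ CY^{3/2}/\sqrt n\}.
\]
Use the second bound when $Y\le16d$. When $Y>16d$, use the first together with $Y/4\le3Y/8-2d$. Since $\bbE_\xi e^{3Y/8}=2^d$,
\[
\bbE_\xi\bigl[|e^{-nR(\xi)/2}-1|;\ \xi\in D_\rho\bigr]\le\bigl(e^{64C\sqrt{d^3/n}}-1\bigr)+2^de^{-2d}=o(1),
\]
by \eqref{eq:dim} and $d\ge p\to\infty$. Moreover $\bbE_\xi|\xi|^2\le2d/(n\delta)=o(1)$, so $\bbP_\xi(\xi\in D_\rho)=\gamma_\Z+o(1)$. Both claims now follow from \eqref{eq:ratio}, because $e^{-ng^t\xi/2}\le1$ on $D_\rho$, with equality when $g=0$.
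\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm:main}}]
By (A1), $\rho^2\sqrt p/(2\tau^4)\ge2\log n$ for large $n$, so \eqref{eq:growth} implies \eqref{eq:sep}. By Lemma \ref{lem:growth} and (M1), the hypotheses of Lemma \ref{lem:local} hold with probability tending to one. If $\gamma_\Z\to1$ in probability, its second claim gives $I_\Z/L_\Z\to1$, which is \eqref{eq:goal}. The converse follows from its first claim and $\gamma_\Z\le1$. Finally, when the bounds in (M1) and (M2) hold, Markov's inequality gives
\begin{equation}\label{eq:margin}
1-\gamma_\Z\le\bbP_\xi(\|\xi\|_\F>\eta_n)\le\frac{4d}{n\delta\eta_n^2}\le\frac4{\delta\log p},
\end{equation}
which tends to zero.
\end{proof}

\section{Proof of Theorem \ref{thm:true}}\label{app:B}

\begin{proof}[\textbf{\upshape Proof of (i)}]
We work on $\Ev$, and all estimates are uniform in $\Z$. Put $r_0=\log\det S+p$. For $\Sigma\in\U(\tau)$, the eigenvalues $\mu_i$ of $\Sigma^{-1/2}S\Sigma^{-1/2}$ lie in a fixed compact subset of $(0,\infty)$. Therefore
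\[
\log\det\Sigma+\tr(S\Sigma^{-1})-r_0=\sum_i(\mu_i-1-\log\mu_i)\asymp\sum_i(\mu_i-1)^2\asymp\|\Sigma-S\|_\F^2 .
\]
The last two terms of \eqref{eq:r} are nonnegative and $O(p/n)$, so
\begin{equation}\label{eq:sandwich}
\|\Sigma-S\|_\F^2\lesssim r(\Sigma)-r_0\lesssim\|\Sigma-S\|_\F^2+\eta_n^2 .
\end{equation}
Let $a_n=\{\eta_n(\tau-\tau_0)\}^{1/2}$. Then $\eta_n=o(a_n)$ and $a_n=o(\tau-\tau_0)$, and in particular $a_n\to0$. Define
\[
\mathcal A=\{\Z:r(\Sigma^*_\Z)\le r_0+a_n^2\}.
\]
This set contains every $\Z\supseteq\Z_0$, because for such $\Z$ we have $\Sigma_0\in\U_\Z(\tau)$ and hence
\begin{equation}\label{eq:truefit}
r(\Sigma^*_\Z)\le r(\Sigma_0)\le r_0+O(\eta_n^2).
\end{equation}

Let $\Z\in\mathcal A$. Since $2d\log n/n\lesssim\eta_n^2$, the lower bound in \eqref{eq:sandwich} shows that every $\Sigma\in\U_\Z(\tau)$ with $r(\Sigma)\le r(\Sigma^*_\Z)+2d\log n/n$ satisfies $\|\Sigma-\Sigma_0\|_\F=O(a_n)$. This applies to the mode as well, so \eqref{eq:sep} holds for any fixed $\rho>0$. It also gives $\eigmin(2S-\Sigma^*_\Z)\ge1/(2\tau_0)$, and the bound in (M1) follows from \eqref{eq:curv}. The bound in (M2) holds because $a_n$ and $\eta_n$ are $o(\tau-\tau_0)$, while $1/\tau_0-1/\tau\asymp\tau-\tau_0$. Lemma \ref{lem:local} and \eqref{eq:margin} now yield
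\begin{equation}\label{eq:uniform}
\max_{\Z\in\mathcal A}|I_\Z/L_\Z-1|=o(1),
\end{equation}
which proves (i).
\end{proof}

\begin{proof}[\textbf{\upshape Proof of (ii)}]
We remain on $\Ev$. For $\Z\in\mathcal A$ we have $\det H_\Z\ge\delta^d\ge n^{-p^2}$, so $\mathcal A\subset\mathcal R$. By \eqref{eq:uniform}, it suffices to show that the structures outside $\mathcal A$ contribute $o(w_{\Z_0}L_{\Z_0})$ both to $N$ and to $\sum_{\Z\in\mathcal R}w_\Z L_\Z$.

There are at most $2^{p^2}$ structures, and $|\log w_\Z|\lesssim p^2\log n\lesssim n\eta_n^2$. Also $I_\Z\le(2\tau)^de^{-nr(\Sigma^*_\Z)/2}$ for every $\Z$, and $L_\Z\le n^{p^2/2}e^{-nr(\Sigma^*_\Z)/2}$ for $\Z\in\mathcal R$. Hence
\[
\sum_{\Z\notin\mathcal A}w_\Z I_\Z+\sum_{\Z\in\mathcal R\setminus\mathcal A}w_\Z L_\Z\le\exp\{-nr_0/2-na_n^2/2+O(n\eta_n^2)\}.
\]
On the other hand, \eqref{eq:truefit} and $\|H_{\Z_0}\|_2\le M$ give
\[
w_{\Z_0}L_{\Z_0}\ge\exp\{-nr_0/2-O(n\eta_n^2)\}.
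\]
The ratio of the two bounds tends to zero, since $\eta_n=o(a_n)$ and $n\eta_n^2\to\infty$.
\end{proof}

\section{Proof of Proposition \ref{prop:example}}\label{app:C}

\begin{proof}
Take $p=\lfloor n^{1/7}\rfloor$, $v=\lambda=1$, $q=p^{-2}\log p$, $s_0=3$, $\tau_0=7$ and $\tau=15/2$. Let
\[
\Sigma_0=\begin{pmatrix}T_0&0\\0&6\,\mathbf I_{p-3}\end{pmatrix},\qquad
T_0=\begin{pmatrix}6&-1&-1\\-1&6&-1\\-1&-1&6\end{pmatrix},
\]
and let $\Z$ have the two edges $(1,3)$ and $(2,3)$. The eigenvalues of $T_0$ are $4,7,7$. Thus (A1)--(A4) and \eqref{eq:side} hold for large $n$, and $d^2\eta_n\asymp p^3(\log p/n)^{1/2}\to0$.

On $\Ev$, every $\Sigma\in\U(\tau)$ satisfies $\eigmin(2S-\Sigma)\ge8-15/2-2\eta_n\ge1/4$. So the restriction $\Sigma\prec2S$ excludes nothing. By \eqref{eq:curv}, every structure satisfies the bound in (M1) and belongs to $\mathcal R$.

We claim that on $\Ev$, for large $n$, the mode lies on the boundary of $\U_\Z(\tau)$. Otherwise there are arbitrarily large $n$, and data in $\Ev$, for which the gradient of $r$ vanishes at the mode. Along a subsequence, the leading $3\times3$ blocks of these modes converge to a matrix $T=(t_{ij})$ with $t_{12}=0$ and eigenvalues in $[1/\tau,\tau]$. Matrices in $\U_\Z(\tau)$ are block diagonal, the leading block of $S$ tends to $T_0$, and the last two terms of \eqref{eq:r} have partial derivatives $O(1/n)$. Hence $T$ is a stationary point of
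\[
\ell(T)=\log\det T+\tr(T_0T^{-1})
\]
among positive definite matrices with $t_{12}=0$.

In the smooth coordinates $t_{11}$, $t_{22}$, $b_i=t_{i3}/t_{ii}$ $(i=1,2)$ and $u=t_{33}-b_1^2t_{11}-b_2^2t_{22}$, we have
\[
\ell=\sum_{i=1}^2\Bigl(\log t_{ii}+\frac6{t_{ii}}\Bigr)+\log u+\frac{6+2b_1+2b_2+6b_1^2+6b_2^2-2b_1b_2}{u}.
\]
The only stationary point is $t_{11}=t_{22}=6$, $b_1=b_2=-1/5$, $u=28/5$. This gives $t_{13}=t_{23}=-6/5$ and $t_{33}=152/25$. For the unit vector $y=(1,1,-1)^t/\sqrt3$, we obtain $y^tTy=572/75>15/2=\tau$. This contradiction proves the claim.

Since the mode is a boundary point of a convex set, $\gamma_\Z\le1/2$. As in the proof of Theorem \ref{thm:main}, Lemma \ref{lem:local} applies with probability tending to one, and it gives $I_\Z/L_\Z\le1/2+o(1)$. By Theorem \ref{thm:true}(ii), rescaling $\pi^*$ multiplies the ratio by a factor that tends to one in probability.
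\end{proof}

\end{document}
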